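\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,algpseudocode,algorithm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{question}{\bf Question}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]

\begin{document}
\title{Short Proofs for Short and Wide Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a message is pipelined along one route of a network, both the number of hops and the slowest link matter. Marla, Varshney, Shah, Prakash, and Gale measure a route by its hop count times its largest edge weight, and give one-to-all and all-pairs labeling algorithms for the resulting bottleneck distance. We give a short, self-contained proof that both are correct on graphs with positive weights. The proof follows a single optimal path and allows every piece of it the largest weight of the whole. It needs no optimal substructure, no description of the Pareto front, and no semiring.

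With $n$ nodes, $m$ edges, and $W$ distinct weights, the running times are $O(n+Wm(W+\log n))$ and $O(n^3W)$; the latter bound is due to Shinn and Takaoka. The results concern the algorithms as their authors describe them in words. The printed pseudocode needs repairs, which we list, and a six-node example shows that the one substantive repair is necessary.
\end{abstract}

\section{Introduction}
Distances summarize how quickly the parts of a biological, social, or technological network can influence one another, and the appropriate distance depends on how traffic moves. Marla et al.\ \cite{Marla} study traffic that is cut into pieces and pipelined along a single route. They charge the route its number of edges times its largest edge weight, and call the least charge between two nodes the \emph{bottleneck distance}.

Their main mathematical result is that two algorithms compute this distance. One works from a single source in time $O(W^2m\log n)$ \cite[Thm.~III.1, Lem.~III.3]{Marla}, and the other treats all pairs in time $O(n^3W^2)$ \cite[Thms.~III.2, III.3]{Marla}. Since part of an optimal path need not be optimal, both keep lists of undominated labels. The proofs there appeal to the exploration of all paths or of all combinations of labels. The algorithms discard many of these, so the real task is to show that discarding is harmless.

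The problem has a longer history. With unit costs and capacities reciprocal to the weights, it is the cost-to-capacity ratio problem of Martins \cite{MartinsRatio}. Labeling methods for several criteria go back to Hansen \cite{Hansen} and Martins \cite{MartinsMulti}. Gandibleux et al.\ \cite{Gandibleux} adapt Martins' method to bottleneck criteria, and hop count paired with capacity is treated by Gu\'erin and Orda \cite{GuerinOrda} and Pascoal \cite{Pascoal}. Closest to this paper, Shinn and Takaoka \cite[Secs.~6--7]{STsemiring} already give the all-pairs algorithm, in terms of capacities, with the bound $O(n^3W)$. They make undominated lists into a closed semiring, show that two list routines compute its sum and product, and use Floyd's induction to identify the best labels over all paths after each round. These analyses determine the entire trade-off between the two criteria, although the distance is only one number.

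\begin{question}
Can the two algorithms be proved correct without determining which labels their lists contain?
\end{question}

We show that they can. Fix one optimal path, with largest weight $\lambda$, and allow a piece of it with $p$ edges the \emph{budget} $(p,\lambda)$. Budgets combine by ordinary addition, and discarding a dominated label never spoils a budget that has been met. Each correctness theorem then takes one paragraph. For positive weights this gives all four results of \cite{Marla} cited above, with the pseudocode repaired as in the Appendix and with $O(n)$ time allowed for setting up the lists. Remark~\ref{rem:zero} covers zero weights.

The ingredients are classical. Looking at the furthest point reached along an optimal path is the argument used for Dijkstra's algorithm and for $A^*$ \cite{Dijkstra,Hart}. Removing intermediate nodes one at a time is due to Warshall and Floyd \cite{Warshall,Floyd}. Fixing $\lambda$ comes from the threshold method, which runs one breadth-first search on the edges of weight at most $\lambda$ for each weight $\lambda$ (see \cite[Sec.~4]{SText}). If any polynomial-time algorithm will do, that known method has a proof at least as short as ours, and we do not improve on it. It does not by itself verify the labeling algorithms of \cite{Marla}. Our contribution is to use the threshold only in the analysis, on one path, where it replaces the theory of undominated sets.

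\section{Label Model of Pipelined Flow}
Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$ and $m\ge1$ edges. The weights $w_{ij}$ are positive and take $W$ distinct values. Arithmetic operations and comparisons take unit time.

\subsection{Distance and Labels}
\begin{definition}
The \emph{label} of a walk is $(h,b)$, where $h$ is its number of edges (\emph{hops}) and $b$ is its largest weight (\emph{bottleneck}). A walk without edges has label $(0,0)$. The \emph{cost} of $(h,b)$ is $hb$. The \emph{bottleneck distance} $d_B(s,t)$ is the least cost of the label of an $s$--$t$ path, or $\infty$ if there is no such path.
\end{definition}

Concatenating two walks \emph{joins} their labels:
\[
(h,b)*(h',b')=(h+h',\max\{b,b'\}).
\]
We compare labels coordinatewise, so $x\le y$ implies that $x$ costs no more than $y$.

\begin{definition}
A list of labels \emph{covers} a pair $z$ if it contains some $x\le z$. It is a \emph{staircase} if its bottlenecks strictly increase and its hop counts strictly decrease.
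\end{definition}

A staircase of walk labels has at most $W$ entries, since its bottlenecks are distinct edge weights, unless it consists of $(0,0)$ alone.

\subsection{Budget Property of Bottleneck Paths}
\label{sec:budget}
Consider a path $u_0u_1\cdots u_5$ with all weights $4$, together with a chord $u_0u_3$ of weight $7$. The best route from $u_0$ to $u_3$ is the chord, with cost $7$ against $12$. The best route from $u_0$ to $u_5$ avoids the chord, with cost $20$ against $21$. Thus optimality does not pass to subpaths. We use instead the following property, immediate from the definition of the join:
\begin{equation}
x\le(p,\lambda)\ \text{ and }\ y\le(q,\lambda)\quad\Longrightarrow\quad x*y\le(p+q,\lambda).
\label{eq:budget}
\end{equation}

Call a changing list \emph{faithful} for $(s,t)$ if it holds only labels of $s$--$t$ walks and, after each update, still covers all the labels it held before. The least cost in an empty list is $\infty$.

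\begin{lemma}
\label{lem:faithful}
A faithful list for $(s,t)$ keeps covering whatever it once covers. If it ever holds a label of cost at most $d_B(s,t)$, its least cost equals $d_B(s,t)$ from then on. If $d_B(s,t)=\infty$, it stays empty.
\end{lemma}
\begin{proof}
The first claim is transitivity of $\le$, and it implies that the least cost never rises. Cutting the cycles out of an $s$--$t$ walk leaves an $s$--$t$ path and raises neither coordinate of the label. Hence no stored label costs less than $d_B(s,t)$.
\end{proof}

\section{Analysis of the Algorithms for Short and Wide Paths}
We restate the algorithms of \cite{Marla} in this notation, omitting predecessor pointers, which do not affect the labels.

\subsection{One-to-All Bottleneck Distances}
Algorithm~\ref{alg:one} keeps a staircase $L[v]$ at each node. To \emph{offer} a label $z$ to a list, do nothing if the list covers $z$. Otherwise delete every label $x\ge z$ and insert $z$, unscanned, in its sorted position. Each offer extends a stored label by one edge, so $L[v]$ is faithful for $(s,v)$.

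\begin{algorithm}
\caption{Bottleneck Distances from a Source $s$}\label{alg:one}
\begin{algorithmic}[1]
\State $L[s]\gets\{(0,0)\}$, unscanned; $L[v]\gets\emptyset$ for $v\ne s$; $S\gets\emptyset$
\While{$S\ne V$ and some stored label is unscanned}
\State choose a cheapest unscanned label $x$, with ties arbitrary, and let $i$ be its node
\State mark $x$ scanned and add $i$ to $S$
\State offer $x*(1,w_{ij})$ to $L[j]$ for every neighbor $j$ of $i$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:one}
When Algorithm~\ref{alg:one} stops, the least cost in $L[t]$ is $d_B(s,t)$ for every node $t$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:faithful}, we may assume that there is an optimal path $s=v_0,\dots,v_h=t$, with bottleneck $\lambda$, and we need only find a moment when $L[t]$ holds a label of cost at most $h\lambda$. Look just before the first scan at $t$. If there is no such scan, look at the end of the run, when $S\ne V$ and so all stored labels are scanned. Take the largest $p$ for which $L[v_p]$ holds a label $x\le(p,\lambda)$; the value $p=0$ qualifies. If $p=h$, we are done. Otherwise $x$ is unscanned, since by \eqref{eq:budget} its scan would have made $L[v_{p+1}]$ cover $(p+1,\lambda)$ permanently. So a label at $t$ is about to be scanned, and it costs no more than $x$, hence at most $p\lambda\le h\lambda$.
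\end{proof}

We next show that the algorithm does stop, and bound its work.

\begin{lemma}
\label{lem:time}
For positive weights, with the unscanned labels kept in a binary heap, Algorithm~\ref{alg:one} stops in time $O(n+Wm(W+\log n))$.
\end{lemma}
\begin{proof}
An offer costs at least as much as the label it extends. So once $x$ is chosen, every later offer costs at least as much as $x$. An offer that deletes $x$ would be strictly cheaper, as the weights are positive. Hence scanned labels are never deleted, and each node has at most $W$ scans. There are therefore at most $2Wm$ offers. Each takes $O(W)$ time on its list and creates at most one label, which enters the heap once and leaves it at most once. The heap holds at most $nW\le n^3$ labels, so a heap operation takes $O(\log n)$ time.
\end{proof}

Apart from the $O(n)$ setup, this is within the bound $O(W^2m\log n)$ of \cite{Marla}.

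\begin{remark}
\label{rem:zero}
Only Lemma~\ref{lem:time} uses positivity. It also holds with zero weights if ties in cost are broken toward fewer hops: repeat the proof, comparing labels first by cost and then by hop count.
\end{remark}

\subsection{All-Pairs Bottleneck Distances}
Algorithm~\ref{alg:all} keeps a staircase $L[i,j]$ for each ordered pair and updates it in place. It uses two routines, each taking staircases $A$ and $B$.
\begin{itemize}
\item $\textsc{NodeInsertion}(A,B)$ starts a pointer at the end of each list. While the pointers are at labels $x$ and $y$, it puts $x*y$ at the front of the output and moves back by one the pointer with the larger bottleneck, or both pointers in a tie. It stops when either list is exhausted.
\item $\textsc{MaximizeLabels}(A,B)$ merges the lists by increasing bottleneck, with fewer hops first in a tie. It keeps a label exactly when that label has fewer hops than all those kept so far.
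\end{itemize}

\begin{algorithm}
\caption{Bottleneck Distances between All Pairs}\label{alg:all}
\begin{algorithmic}[1]
\State $L[i,j]\gets\{(1,w_{ij})\}$ if $i$ and $j$ are adjacent, and $L[i,j]\gets\emptyset$ otherwise
\For{$k=1,\dots,n$} \Comment{round $k$}
\For{each $(i,j)\in V\times V$}
\State $L[i,j]\gets\textsc{MaximizeLabels}\bigl(L[i,j],\textsc{NodeInsertion}(L[i,k],L[k,j])\bigr)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:routines}
Both routines return staircases. The output of \textsc{MaximizeLabels} covers every input label. If $A$ covers $(p,\lambda)$ and $B$ covers $(q,\lambda)$, the output of \textsc{NodeInsertion} covers $(p+q,\lambda)$.
\end{lemma}
\begin{proof}
In \textsc{MaximizeLabels}, the kept labels form a staircase, and a label is dropped only when a kept one is at most it in both coordinates. In \textsc{NodeInsertion}, each step lowers the larger bottleneck and raises the sum of the hop counts, so the output is a staircase. A pointer at bottleneck at most $\lambda$ waits while the other is above $\lambda$. At some step, therefore, each pointer is at the last label of its list with bottleneck at most $\lambda$. These two labels have at most $p$ and $q$ hops, and \eqref{eq:budget} applies to their join.
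\end{proof}

In particular, every $L[i,j]$ is faithful for $(i,j)$, since each new label joins those of an $i$--$k$ walk and a $k$--$j$ walk.

\begin{theorem}
\label{thm:all}
When Algorithm~\ref{alg:all} stops, the least cost in $L[s,t]$ is $d_B(s,t)$ for all $s\ne t$.
\end{theorem}
\begin{proof}
Again we may fix an optimal path $s=v_0,\dots,v_h=t$, with bottleneck $\lambda$. After round $k$, cross out $k$ if it is an interior node of this path. We claim that $L[v_p,v_r]$ covers $(r-p,\lambda)$ whenever $v_p$ and $v_r$ are consecutive surviving nodes. Initially such pairs are edges, and the claim holds. Covering is permanent, so we need only check the new pair formed when $k=v_q$ is crossed out between $v_p$ and $v_r$. Throughout round $k$, the list $L[v_p,k]$ covers $(q-p,\lambda)$ and $L[k,v_r]$ covers $(r-q,\lambda)$. By Lemma~\ref{lem:routines}, the update makes $L[v_p,v_r]$ cover $(r-p,\lambda)$. In the end only $s$ and $t$ survive, so $L[s,t]$ covers $(h,\lambda)$ and Lemma~\ref{lem:faithful} applies.
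\end{proof}

The diagonal distances are $0$ and need no computation. It remains to count the work, which we do as in \cite{STsemiring}.

\begin{theorem}
Algorithm~\ref{alg:all} runs in time $O(n^3W)$, and hence in time $O(n^3W^2)$.
\end{theorem}
\begin{proof}
Each of the $n^3$ updates calls two routines, and each routine makes one pass over two staircases of at most $W$ labels.
\end{proof}

\section{Conclusion}
Both labeling algorithms for bottleneck distance can be verified by following one optimal path. Giving each piece the bottleneck of the whole path leaves only hop counts to add, and the classical shortest-path arguments then apply. We never had to decide which labels are optimal or which ones survive. The two correctness proofs do not use the symmetry of edges, and they use the cost only through its monotonicity in each coordinate. They therefore apply equally to directed networks and to other monotone combinations of hop count and bottleneck.

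\section*{Appendix: The Printed Pseudocode}
Here algorithm and line numbers refer to \cite{Marla}. Our label $(h,b)$ is $(l^1,l^2)$ there, its cost is $l^3$, and an offer is the combined effect on one list of UpdateLabels and ConsolidateLabels.

\subsection{Misprints}
In Algorithm~1, the source label must start unscanned and an empty list must accept its first offer, or no label is ever propagated. Line~10 should add the chosen label to $S'$, and line~24 should refer to node $j$. In Algorithm~3, we read the index $[k,i]$ as $[k,j]$ and the three tests as exclusive alternatives. In line~2 of Algorithm~4, we read $[i,k]$ as $[i,j]$.

\subsection{Labels That Arrive Late}
Line~4 of Algorithm~1 admits labels to the candidate set $T$ only from nodes outside $S$. The proof of Theorem~III.1 in \cite{Marla}, and the remark on undominated labels before it, require these labels to be propagated wherever they lie. We have followed the prose, because the theorem is false under the printed restriction.

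To see this, take the six-node graph of Section~\ref{sec:budget} with source $u_0$. The first scans are at $u_0,u_1,u_3,u_2$, with costs $0,4,7,8$. The last of these gives $u_3$ the label $(3,4)$, of cost $12$. Since $u_3$ is already in $S$, this label never enters $T$, although it is now the cheapest unscanned label. Line~9 then has no valid choice. If it settles for the cheapest label in $T$, the run scans $(2,7)$ at $u_4$ and $(3,7)$ at $u_5$, and stops. It reports $21$, whereas $d_B(u_0,u_5)=20$.

\end{document}
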